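\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{numbers,sort&compress}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{prf}{\par\noindent{\bf Proof:} }{\hfill$\bullet$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{\bf Leader-Follower Tracking of Integrator Chains with Unknown Disturbance Bounds: Order-Optimal Accuracy at a Known Noise Level and a Sharp Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how accurately disturbed followers can track a disturbed leader when no disturbance bound is available. The agents are integrator chains of any order with unconstrained inputs, and they communicate ideally over a fixed directed graph rooted at the leader. Each follower measures one weighted sum of relative positions, corrupted by locally Lipschitz noise. We design a finite-dimensional observer-based protocol that uses no global graph information, and establish two main results. First, suppose that the noise amplitude is known and that the disturbances and the leader's input lie in a H\"older class with unknown constant and unknown exponent, the latter not exceeding a design limit. Then the asymptotic errors in position and its derivatives are minimax optimal, up to a factor that does not depend on the network. Second, consider exact measurements, agents of order at least two, and disturbances described by a family of nondecreasing bounds. A locally bounded position feedback can keep the position and velocity errors bounded if and only if one function eventually dominates every bound in the family. In that case, our protocol can be tuned to drive these errors to zero at any prescribed rate.
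\end{abstract}

\end{frontmatter}

\section{Introduction}

In a leader-follower multi-agent system (MAS), the followers must reproduce the motion of a leader that most of them cannot observe. Disturbances push the agents apart, and rejecting them calls for fast feedback. Sensor noise accumulates through the network and calls for slow feedback. The right balance depends on the disturbances and on the topology, and a follower usually knows neither.

Early observer-based designs treat disturbances on the followers \cite{hong,cao}. Yan and Fang \cite{yan} let disturbances act on the leader too, and require only their rates of change to be bounded. Their Theorem~2 shows that second-order agents on an undirected graph keep bounded position and velocity errors, using exact positions and with the leader's input sent to its neighbors. Nonsmooth feedback can remove such residual errors when the uncertainties and their derivatives are bounded \cite{rise}. The closest work in this direction is the distributed differentiator of Aldana-L\'opez et al.\ \cite{aldana1,aldana2}. It recovers the leader's state in finite time, and its accuracy under noise is analyzed in \cite{aldana1}. It requires an undirected graph, a known bound on a derivative of the leader's motion, and gains tuned to the graph. For a single signal with a known derivative bound, Seeber and Haimovich \cite{seeber} determine the best accuracy of exact differentiators, and Levant and Livne \cite{levant} allow a known time-varying bound. Adaptive methods dispense with such bounds. Funnel coupling synchronizes first-order agents on undirected graphs \cite{lee}, scale-free protocols give practical synchronization under bounded disturbances \cite{stoorvogel}, and adaptive high-gain observers admit bounds on their mean error under noise \cite{sanfelice}.

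To our knowledge, this literature leaves two questions open. Can followers that know neither the network nor the size or smoothness of the disturbances be as accurate as a centralized controller that knows all three? And how far can the bounded-rate assumption of \cite{yan} be relaxed before its conclusion becomes unattainable?

We address both questions for integrator chains on fixed leader-rooted directed graphs, with ideal communication and unconstrained inputs. The first answer is yes, asymptotically and up to a constant factor, provided that the noise is locally Lipschitz with known amplitude $\nu$. For second-order agents whose net disturbance has an unknown rate bound $L$, our protocol gives
\[
\limsup_{t\to\infty}|x_i-x_0|\le C\theta_i\nu,\qquad
\limsup_{t\to\infty}|\dot x_i-\dot x_0|\le CL^{1/3}(\theta_i\nu)^{2/3}.
\]
Here $C$ is an absolute constant and $\theta_i$ is the $i$th row sum of the inverse pinned Laplacian. Matching lower bounds hold on every such graph. The protocol also adapts to unknown smoothness, up to an order chosen by the designer (Theorem~\ref{th:minimax}). For the second question, with exact measurements and order at least two, the necessary and sufficient condition for locally bounded position feedback is that the admissible disturbance bounds share a growth envelope. The envelope may grow arbitrarily fast, and whenever it exists, zero-error tracking is achievable at any prescribed rate (Theorem~\ref{th:envelope}).

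The design borrows several ideas. The barrier gains come from funnel control \cite{funnel,lee}, and cascades of funnel filters have been used to avoid output derivatives in \cite{lanza,schaa}. The gain adaptation is of the $\lambda$-tracking type \cite{lambda}. It balances bias against noise, a familiar trade-off for high-gain observers \cite{khalil}, in the spirit of the discrepancy principle \cite{morozov} and of Lepski's method \cite{lepski}. Our contribution is to decouple the followers at the optimal noise level and to prevent the adaptive gains from overshooting, whatever the initial conditions.

Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:noisy} develops the protocol and proves its optimality under noise. Section~\ref{sec:exact} treats exact measurements, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

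\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\mathbf 1$ for the all-ones vector. Let
\[
\Phi(s)=\tan(\pi s/2)\quad(|s|<1),\qquad \varphi(t)=\min\{t,1\},\qquad \mathrm{sat}(s)=\min\{1,\max\{s,0\}\}.
\]
Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing. The class $\mathcal D_0(L)$ consists of the measurable functions with $|d(t)|\le L(t)$ for all $t$. For $r>0$ and $\underline r=\lceil r\rceil-1$, the class $\mathcal D_r(L)$ consists of the functions $d\in\mathcal C^{\underline r}$ with
\[
|d^{(\underline r)}(t)-d^{(\underline r)}(s)|\le L(t)(t-s)^{r-\underline r},\qquad 0\le s\le t.
\]
For constant $L$, the cases $r=0$ and $r=1$ mean bounded magnitude and bounded rate of change.

The symbol $C$ denotes constants that depend only on two integers introduced below, the agents' order $n$ and the design order $m$. Taylor's formula and the equivalence of norms on polynomials give the standard interpolation inequality
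\begin{equation}\label{interp}
\delta^\ell|h^{(\ell)}(t)|\le C\left(\sup|h|+\delta^m\sup|h^{(m)}|\right),\qquad h\in\mathcal C^m[t-\delta,t],\quad 0\le\ell<m.
\end{equation}

\subsection{Graph Theory}

The leader is vertex $0$ and the followers are $1,\ldots,N$. The weight $a_{ij}\ge0$, $j\ne i$, is positive when there is an edge from follower $j$ to follower $i$. The weight $b_i\ge0$ is positive when there is an edge from the leader to $i$. No symmetry is required. The pinned Laplacian $H$ is defined by
\[
(Hv)_i=\sum_{j\ne i}a_{ij}(v_i-v_j)+b_iv_i.
\]
The graph is \emph{leader-rooted} if every follower can be reached from the leader along a directed path. We recall a standard property.

\begin{lemma}\label{lem:H}
If the graph is leader-rooted, then $H$ is invertible, $\theta=H^{-1}\mathbf 1$ has positive entries, and $|v_i|\le\theta_i\|Hv\|_\infty$ for all $v\in\mathbb R^N$.
\end{lemma}

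\begin{prf}
Suppose $Hv\ge0$ and $\min_iv_i<0$. Every minimizing index $i$ then has $b_i=0$, and all its in-neighbors are minimizers as well. Following a path back to the leader gives a contradiction. Hence $Hv\ge0$ implies $v\ge0$, so $H^{-1}$ exists and is entrywise nonnegative. The remaining claims follow.
\end{prf}

\subsection{Funnel Analysis}

The next lemma keeps the barrier $\Phi$ finite. For undirected graphs, compare \cite[Theorem~2]{lee}.

\begin{lemma}\label{lem:funnel}
Let $H$ be as in Lemma~\ref{lem:H}. Let $\alpha(t)\in\mathbb R$ and $q(t)\in\mathbb R^N$ be Lipschitz on a bounded interval $[t_0,t_1)$, with $\inf\alpha>0$. Suppose that on this interval
\[
\dot\rho_i=-\Phi(\sigma_i),\qquad \sigma=\alpha(H\rho-q),\qquad \|\sigma\|_\infty<1.
\]
Then $\sup_t\|\sigma(t)\|_\infty<1$. In particular, $\rho$ is Lipschitz.
\end{lemma}

\begin{prf}
Put $v_i=\Phi(\sigma_i)$. Almost everywhere, $\dot\sigma=\alpha(-Hv+w)$, where $w=\dot\alpha\sigma/\alpha^2-\dot q$ satisfies $\|w\|_\infty\le\bar w$ for some constant $\bar w$. The function $W=\max_i|v_i|/\theta_i$ is locally Lipschitz. If $v_i=W\theta_i$, then $(Hv)_i\ge W(H\theta)_i=W$, because the off-diagonal entries of $H$ are nonpositive. Likewise, $v_i=-W\theta_i$ implies $(Hv)_i\le-W$. Thus $\dot W\le0$ at almost every time at which $W>\bar w$, and so $W\le\max\{W(t_0),\bar w\}$.
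\end{prf}

\subsection{Assumptions}

Agent $i$ has an input $u_i$ and a disturbance $f_i$, and the sensor of follower $i$ has noise $\eta_i$. The following assumptions hold throughout.

\begin{assumption}\label{as:graph}
The graph is fixed and leader-rooted. Followers transmit signals along its edges continuously and without error.
\end{assumption}

\begin{assumption}\label{as:signals}
The signals $u_0,f_0,\ldots,f_N$ are locally integrable, and locally bounded if the agents have order one. Each $\eta_i$ is locally Lipschitz, with no bound imposed on its rate of change.
\end{assumption}

\section{Leader-Follower Tracking with Noisy Measurements}\label{sec:noisy}

This section builds the protocol, bounds its tracking errors, and compares these bounds with the best possible ones.

\subsection{Problem Formulation}

The agents have order $n\ge1$ and dynamics
\[
x_i^{(n)}=u_i+f_i,\qquad x_i\in\mathbb R,\quad i=0,1,\ldots,N,
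\]
with arbitrary initial states. Follower $i$ knows its own weights and measures only
\[
y_i=\sum_{j\ne i}a_{ij}(x_i-x_j)+b_i(x_i-x_0)+\eta_i.
\]
In terms of the tracking error $e_i=x_i-x_0$ and the net disturbance $d_i=f_i-f_0-u_0$,
\begin{equation}\label{plant}
e^{(n)}=u+d,\qquad y=He+\eta.
\end{equation}
The aim is to make $e_i$ and its derivatives small.

\begin{remark}
Theorem~2 of \cite{yan} concerns $n=2$, a symmetric $H$, $\eta=0$, and $d_i\in\mathcal D_1(L)$ with $L$ constant. Its protocol also uses absolute positions and the leader's input. Neither is available here, and the leader transmits nothing. \hfill$\bullet$
\end{remark}

\subsection{Proposed Algorithm}

We first fix some constants, none of which depends on the network. Choose an integer $m\ge n+1$ and set
\[
\chi_1(s)=\left(\frac{(s+1)^{m+1}-1}{s}\right)^m,\qquad \chi_2(s)=(s+1)^{m(m+1)}-s^m\chi_1(s).
\]
The polynomial $\chi_1$ has degree $m^2$. It is Hurwitz because its roots are nonzero points of the circle $|s+1|=1$. Since $\chi_2$ has degree $m^2-1$, there is a realization $\chi_2/\chi_1=J(sI-F)^{-1}G$ with $\det(sI-F)=\chi_1(s)$. Define the matrix $A$ by
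\[
A(Z_0,\ldots,Z_{m-1},z)=(Z_1,\ldots,Z_{m-1},Jz,Fz-GZ_0).
\]
Its characteristic polynomial is $s^m\chi_1+\chi_2=(s+1)^{m(m+1)}$, so $A$ is Hurwitz too. Quadratic Lyapunov functions therefore provide $\lambda,\mu_0>0$ with the following property. The transition matrices generated by $F$, and by $A$ plus any time-varying perturbation of norm at most $\mu_0$, are bounded by $Ce^{-\lambda\Delta}$ over intervals of length $\Delta$. Fix $\mu\in(0,1/2]$ with
\begin{equation}\label{mu}
2m\mu\le\min\{\mu_0,\lambda/2\}.
\end{equation}
Finally, choose a positive tolerance $\nu\in\mathcal C^n[0,\infty)$ and a positive base bandwidth $\gamma\in\mathcal C^1[2,\infty)$ such that
\begin{equation}\label{design}
\gamma(2)=1,\qquad |\dot\gamma|\le\mu\gamma^2,\qquad |\dot\nu|\le\mu\gamma\nu\qquad(t\ge2).
\end{equation}

Follower $i$ applies the control
\begin{equation}\label{control}
u_i=-\hat d_i-g_i^{(n)}.
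\end{equation}
Here $\hat d_i$ estimates $d_i$, and $g_i$ is a corrective displacement that acts only while this estimate is poor. They are generated by three observers and a filter. All states start from zero unless stated otherwise.

The first observer runs on $[0,1]$ and determines how strongly the network amplifies noise:
\begin{equation}\label{obs-theta}
\dot\vartheta_i=-\Phi\big(\varphi(t)[(H\vartheta)_i-3]\big),\qquad \varepsilon_i(t)=\vartheta_i(1)\nu(t)\quad(t\ge1).
\end{equation}
The second runs for all $t\ge0$ and estimates the tracking error:
\begin{equation}\label{obs-e}
\dot\rho_i=-\Phi\left(\frac{\varphi(t)}{\nu(t)}\big[(H\hat e)_i-y_i\big]\right),\qquad \hat e_i=\rho_i-g_i.
\end{equation}
Thus, after time $1$, a follower transmits only the scalar $\hat e_i$.

The third observer estimates the disturbance. We set $\hat d_i=0$ on $[0,2]$ and, for $t\ge2$,
\begin{subequations}\label{obs-d}
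\begin{align}
\hat d_i^{(m-n)}&=\omega_i^mJz_i,\qquad \dot z_i=\omega_i(Fz_i+G\rho_i),\qquad \omega_i=k_i+\gamma,\label{obs-d-a}\\
\dot k_i&=\frac{\mu\omega_i^2}{1+\omega_i}\,\mathrm{sat}\left(\frac{|\rho_i|-K(M_i+\varepsilon_i)}{\varepsilon_i}\right),\label{obs-d-b}\\
\dot M_i&=-\lambda\omega_iM_i,\qquad M_i(2)=\int_1^2(|\rho_i|+\varepsilon_i)\,dt.
\end{align}
\end{subequations}
Here $K=2C_0+1$, where $C_0$ is the constant of Lemma~\ref{lem:bias} below and does not depend on $K$. The variable $M_i$ plays the role of a norm estimator \cite{krichman}. It bounds the transient due to the initial state, so that this transient is not mistaken for a large disturbance.

To define $g_i$, put $R=K+n+5$. Take a smooth function $\Psi$ that vanishes on $[-R,R]$ and satisfies $|\Psi(s)-s|\le R+1$ everywhere. We set $g_i=0$ on $[0,1]$ and, for $t\ge1$,
\begin{equation}\label{guard}
\zeta_{i,0}=\varphi(t-1)\frac{\rho_i}{\varepsilon_i},\qquad
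\dot\zeta_{i,j}=-\Phi(\zeta_{i,j}-\zeta_{i,j-1})\quad(1\le j\le n),\qquad
g_i=\varepsilon_i\Psi(\zeta_{i,n}).
\end{equation}
For $\ell\le n$, the derivative $\zeta_{i,n}^{(\ell)}$ is an explicit smooth function of $\zeta_{i,n-\ell},\ldots,\zeta_{i,n}$. Hence \eqref{control} is evaluated without differentiating any measured signal. Since $g_i$ vanishes near $t=1$, the input $u_i$ is continuous.

\subsection{Stability Analysis}

Define $\tilde e_i=e_i+g_i$. By \eqref{plant}, \eqref{control} and \eqref{obs-e},
\begin{equation}\label{tilde}
\tilde e^{(n)}=d-\hat d,\qquad H\hat e-y=H(\rho-\tilde e)-\eta.
\end{equation}
The correction $g$ has disappeared from both relations. This leads to a position bound that needs no condition on the growth of the disturbances.

\begin{theorem}\label{th:position}
Under Assumptions~\ref{as:graph}--\ref{as:signals}, the closed loop \eqref{plant}, \eqref{control}--\eqref{guard} has a unique solution on $[0,\infty)$. It satisfies
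\begin{align}
&2\theta_i\nu\le\varepsilon_i\le4\theta_i\nu,\qquad |\rho_i-\tilde e_i|\le\theta_i(\nu+\|\eta\|_\infty)&&(t\ge1),\label{decouple}\\
&|e_i(t)|\le\theta_i\big(\|\eta(t)\|_\infty+C\nu(t)\big)&&(t\ge2).\label{position}
\end{align}
\end{theorem}

\begin{prf}
On the set where all arguments of $\Phi$ lie in $(-1,1)$, the equations satisfy the Carath\'eodory conditions and are locally Lipschitz in the state. Each argument is zero when its equation starts. Hence there is a unique maximal solution.

The observer \eqref{obs-theta} is independent of the other equations. By Lemma~\ref{lem:funnel}, applied from a small $t_0>0$, it extends to $t=1$ with $\|H(\vartheta(1)-3\theta)\|_\infty<1$. Lemma~\ref{lem:H} gives the first part of \eqref{decouple}.

Suppose that the solution ends at a finite time $t_1$, and take $t_0\in(0,t_1)$ close to $t_1$. From \eqref{obs-e} and \eqref{tilde},
\begin{equation}\label{infunnel}
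\|H(\rho-\tilde e)-\eta\|_\infty<\nu/\varphi,
\end{equation}
so $\rho-\tilde e$ is bounded on $[t_0,t_1)$. Since $\dot k_i\le\mu(k_i+\gamma)$, the gains $\omega_i$ are bounded there too. Thus \eqref{tilde} and \eqref{obs-d-a} form a linear system with bounded coefficients and integrable inputs $d$ and $\rho-\tilde e$. Its state is bounded, and $\tilde e$ is Lipschitz by Assumption~\ref{as:signals}.

Now apply Lemma~\ref{lem:funnel} to \eqref{obs-e} with $\alpha=\varphi/\nu$ and $q=H\tilde e+\eta$. Then apply it with $N=H=\alpha=1$ to $\zeta_{i,1},\ldots,\zeta_{i,n}$ in turn. All states remain bounded, and all arguments of $\Phi$ stay away from $\pm1$. This contradicts maximality.

The second part of \eqref{decouple} follows from \eqref{infunnel} and Lemma~\ref{lem:H}. For $t\ge2$, \eqref{guard} gives
\begin{equation}\label{cascade}
|\zeta_{i,n}-\rho_i/\varepsilon_i|<n,
\end{equation}
so $|\rho_i-g_i|\le(n+R+1)\varepsilon_i$. Writing $e_i=(\tilde e_i-\rho_i)+(\rho_i-g_i)$ proves \eqref{position}.
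\end{prf}

We turn to the derivatives of the error. Fix a follower $i$, and suppose that there are $r\in[0,m-n]$, a nondecreasing $L$ and a constant $\kappa\ge0$ such that
\begin{equation}\label{hyp}
\|\eta\|_\infty\le\nu,\qquad d_i\in\mathcal D_r(L),\qquad L(t)\le\theta_i\nu(t)\big(\kappa+\gamma(t)\big)^{n+r}\quad(t\ge2).
\end{equation}
The protocol does not use $r$, $L$ or $\kappa$. For the rest of this subsection we drop the index $i$, except in the statement of Theorem~\ref{th:main}, and put
\[
\beta=n+r,\qquad \Omega=\kappa+\gamma,\qquad \tau(t)=\int_2^t\omega\,ds.
\]
By \eqref{decouple}, \eqref{design} and \eqref{obs-d-b},
\begin{equation}\label{slow}
|\rho-\tilde e|\le\varepsilon\quad(t\ge1),\qquad
\left|\frac{d\ln\omega}{d\tau}\right|\le2\mu,\quad
\left|\frac{d\ln\varepsilon}{d\tau}\right|\le\mu\quad(t\ge2).
\end{equation}
Moreover, \eqref{design} gives $1/\gamma(t)\le1+\mu(t-2)$, so $\tau(t)\to\infty$. Since $M=M(2)e^{-\lambda\tau}$ and $\mu<\lambda$, it follows that $M/\varepsilon\to0$.

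The next lemma splits the error into a transient, a noise term and a bias.

\begin{lemma}\label{lem:bias}
There is a constant $C_0$, depending only on $n$ and $m$, such that \eqref{hyp} implies
\[
|\tilde e|\le C_0B,\qquad |\dot{\tilde e}|\le C_0\omega B+\varepsilon\Omega,\qquad\text{where } B=M+\varepsilon+\varepsilon(\Omega/\omega)^\beta,
\]
for $t\ge2$, whatever the value of $K$ in \eqref{obs-d-b}.
\end{lemma}

\begin{prf}
Let $\xi$ solve $\xi^{(n)}=\hat d$ with $\xi=0$ on $[0,2]$, and put $p=\tilde e+\xi$. Then $p^{(n)}=d$. Fix $t\ge2$, and let $P$ be the Taylor polynomial of $p$ at $t$ of degree $\lceil\beta\rceil-1<m$. By \eqref{hyp} and \eqref{decouple},
\begin{equation}\label{taylor}
|p(s)-P(s)|\le\varepsilon(t)\big(\Omega(t)(t-s)\big)^\beta\quad(0\le s\le t),\qquad
|(p-P)^{(\ell)}(t)|\le\varepsilon(t)\Omega(t)^\ell\quad(0\le\ell\le n).
\end{equation}
Indeed, the last derivative vanishes unless $\ell=n$ and $r=0$, in which case it equals $d(t)$.

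On $[2,t]$, define $Z=(Z_0,\ldots,Z_{m-1},z)$ with $Z_\ell=\omega^{-\ell}(\xi-P)^{(\ell)}$. We have $(\xi-P)^{(m)}=\omega^mJz$ and $\rho=-Z_0+w$, where $w=(p-P)+(\rho-\tilde e)$. Therefore
\[
\frac{dZ}{d\tau}=\left(A-\frac{d\ln\omega}{d\tau}D\right)Z+\begin{bmatrix}0\\G\end{bmatrix}w,\qquad D=\mathrm{diag}(0,1,\ldots,m-1,0,\ldots,0).
\]
The perturbation of $A$ has norm at most $2m\mu\le\mu_0$. With $\Delta=\tau(t)-\tau(s)$, we obtain
\begin{equation}\label{voc}
\|Z(t)\|\le Ce^{-\lambda\tau(t)}\|Z(2)\|+C\int_0^{\tau(t)}e^{-\lambda\Delta}|w(s)|\,d\Delta.
\end{equation}

Put $Q=(\Omega(t)/\omega(t))^\beta$. By \eqref{slow}, $\omega(t)(t-s)\le\Delta e^{2\mu\Delta}$ and $\varepsilon(s)\le\varepsilon(t)e^{\mu\Delta}$. Hence
\[
|w(s)|\le\varepsilon(t)\left[e^{\mu\Delta}+Q(1+\Delta)^me^{2m\mu\Delta}\right].
\]
Next, $\omega(2)=1$, $z(2)=0$, and the derivatives of $\xi$ of order below $m$ vanish at time $2$. The equivalence of norms on polynomials thus gives $\|Z(2)\|\le C\int_1^2|P|\,ds$. On $[1,2]$ we have $|p|=|\tilde e|\le|\rho|+\varepsilon$. Also, \eqref{slow} gives $\omega(t)(t-1)\le(1+\tau(t))e^{2\mu\tau(t)}$. Using \eqref{taylor} once more,
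\[
\|Z(2)\|\le C\left[M(2)+\varepsilon(t)Q(1+\tau(t))^me^{2m\mu\tau(t)}\right].
\]
Substituting the last two estimates into \eqref{voc} and using $2m\mu\le\lambda/2$ yields $\|Z(t)\|\le C_0B(t)$. Both claims now follow from $\tilde e=(p-P)-(\xi-P)$ and \eqref{taylor}.
\end{prf}

Lemma~\ref{lem:bias} is sharp when $\omega$ is close to $\Omega$, but the adaptation may stop far below that value. The following theorem shows that the accuracy associated with $\Omega$ is attained nevertheless.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:graph}--\ref{as:signals} hold and that follower $i$ satisfies \eqref{hyp}. Then $k_i(t)\le\kappa$ for all $t\ge2$. For all sufficiently large $t$, we have $g_i(t)=0$ and
\begin{equation}\label{main}
|e_i^{(\ell)}(t)|\le C\theta_i\nu(t)\big(\kappa+\gamma(t)\big)^\ell,\qquad \ell=0,1,\ldots,n,
\end{equation}
where $C$ depends only on $n$ and $m$.
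\end{theorem}

\begin{prf}
We first bound the gain, then show that the correction switches off, and finally estimate the derivatives.

\emph{Part a):} Whenever $k\ge\kappa$, we have $\omega\ge\Omega$. Lemma~\ref{lem:bias} and \eqref{slow} then give
\[
|\rho|\le C_0(M+2\varepsilon)+\varepsilon\le K(M+\varepsilon),
\]
so $\dot k=0$. Since $k(2)=0$, the nondecreasing function $k$ never exceeds $\kappa$.

\emph{Part b):} We claim that, for all large $t$,
\begin{equation}\label{residual}
|\tilde e|\le(K+4)\varepsilon,\qquad\text{and hence}\qquad |\rho|\le(K+5)\varepsilon.
\end{equation}
Consider only times so large that $KM\le\varepsilon$. If $k\equiv0$, then \eqref{obs-d-b} forces $|\rho|\le(K+1)\varepsilon$, and the claim holds.

Otherwise, $k\ge k_*>0$ from some time on, and then $\Omega/\omega\le\kappa/k_*$. By Lemma~\ref{lem:bias} and \eqref{slow}, $\tilde e/\varepsilon$ is then Lipschitz as a function of $\tau$, with some constant $c_*>0$. Suppose $|\tilde e|>(K+4)\varepsilon$ at such a time. During the following $\tau$-interval of length $1/c_*$, we have $|\tilde e|\ge(K+3)\varepsilon$ and $|\rho|\ge(K+2)\varepsilon$. The saturation in \eqref{obs-d-b} equals one there, so
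\[
\frac{dk}{d\tau}=\frac{\mu\omega}{1+\omega}\ge\frac{\mu k_*}{1+k_*}.
\]
Thus $k$ increases by a fixed positive amount. Since $k$ converges, this cannot happen at arbitrarily large times, which proves \eqref{residual}. By \eqref{cascade}, eventually $|\zeta_n|\le R$, so $g=0$ and $e=\tilde e$.

\emph{Part c):} The equation $dz/d\tau=Fz+G\rho$ is exponentially stable with rate $\lambda>\mu$. Together with \eqref{residual} and \eqref{slow}, this gives $\|z\|\le C\varepsilon$ for large $t$, because the free response is $o(\varepsilon)$. By Part a),
\begin{equation}\label{top}
|\xi^{(m)}|\le C\varepsilon\omega^m\le C\varepsilon\Omega^m
\end{equation}
for large $t$.

Consider the interval $I_t=[t-1/\Omega(t),t]$. Its left endpoint is at least $t-1-\mu(t-2)$, so \eqref{residual} and \eqref{top} hold on $I_t$ when $t$ is large. By \eqref{design}, $1/\Omega$ is Lipschitz with constant $\mu\le1/2$, and $|\dot\varepsilon|\le\mu\Omega\varepsilon$. Hence $\Omega\le2\Omega(t)$ and $\varepsilon\le3\varepsilon(t)$ on $I_t$. With $P$ as in \eqref{taylor}, it follows that on $I_t$
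\[
|\xi-P|\le|\tilde e|+|p-P|\le C\varepsilon(t),\qquad |(\xi-P)^{(m)}|\le C\varepsilon(t)\Omega(t)^m.
\]
Inequality \eqref{interp} gives $|(\xi-P)^{(\ell)}(t)|\le C\varepsilon(t)\Omega(t)^\ell$ for $\ell\le n$. Since $e=(p-P)-(\xi-P)$, the bounds \eqref{taylor} and $\varepsilon\le4\theta_i\nu$ prove \eqref{main}.
\end{prf}

For $\ell=n$, \eqref{main} bounds the distance between $u_i$ and the ideal input $u_0+f_0-f_i$. Note also that \eqref{hyp} involves only the net disturbance of follower $i$. The other followers, including those that relay its information, may have any disturbances allowed by Assumption~\ref{as:signals}.

\subsection{Optimality Analysis}

We now take a constant noise level and compare the protocol with arbitrary controllers that generate $u$ from $y$. These may be centralized and may know $H$, $r$, $L$ and $\nu$. If a closed loop has no global solution, its error is counted as infinite. The lower bound uses the classical argument of two indistinguishable signals, as in \cite{seeber}.

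\begin{theorem}\label{th:minimax}
Let Assumptions~\ref{as:graph}--\ref{as:signals} hold, and let $\nu>0$ be constant. For constants $L>0$ and $r\in[0,m-n]$, and for $0\le\ell\le n$, put
\[
\mathcal R_{i,\ell}=L^{\ell/(n+r)}(\theta_i\nu)^{1-\ell/(n+r)}.
\]
\begin{enumerate}
\item[(a)] Use \eqref{control}--\eqref{guard} with $\gamma(t)=1/(1+\mu(t-2))$. For every $L$ and $r$, if $\|\eta\|_\infty\le\nu$ and $d_i\in\mathcal D_r(L)$, then
\[
\limsup_{t\to\infty}|e_i^{(\ell)}(t)|\le C\,\mathcal R_{i,\ell},
\]
where $C$ depends only on $n$ and $m$.
\item[(b)] For every controller and all $i,\ell,L,r$, there are initial states and smooth signals with $\|\eta\|_\infty\le\nu$ and $d_j\in\mathcal D_r(L\theta_j/\theta_i)$ for all $j$, such that
\[
\limsup_{t\to\infty}|e_i^{(\ell)}(t)|\ge2^{-\ell/(n+r)}\,\mathcal R_{i,\ell}.
\]
\end{enumerate}
In particular, over the class in which every $d_j$ lies in $\mathcal D_r(L)$, the minimax asymptotic error of the worst follower is of order $\max_i\mathcal R_{i,\ell}$. The protocol attains it within the factor $2C$.
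\end{theorem}

\begin{prf}
For (a), the chosen $\nu$ and $\gamma$ satisfy \eqref{design}, and $\gamma\to0$. Apply Theorem~\ref{th:main} with $\kappa=(L/(\theta_i\nu))^{1/(n+r)}$.

For (b), let $\varpi=(L/(2\theta_i\nu))^{1/(n+r)}$ and $h(t)=\nu\sin(\varpi t)\,\theta$. Then $Hh=\nu\sin(\varpi t)\mathbf 1$. Consider the two cases
\[
d^\pm=\pm h^{(n)},\qquad \eta^\pm=\mp Hh.
\]
Both satisfy the stated constraints. For $r>0$, this follows from $\min\{2,s\}\le2s^{r-\underline r}$ for $s\ge0$. If $(e,u,y)$ is a closed-loop trajectory in the first case, then \eqref{plant} shows that $(e-2h,u,y)$ is one in the second. The $\ell$th derivatives of the two errors of follower $i$ differ by a sinusoid of amplitude $2\theta_i\nu\varpi^\ell$. For one of them, the upper limit of the absolute value is therefore at least $\theta_i\nu\varpi^\ell=2^{-\ell/(n+r)}\mathcal R_{i,\ell}$.

The last statement follows by taking, in (b), an index $i$ that maximizes $\theta_i$.
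\end{prf}

\begin{remark}
For $\ell=0$, part (b) shows that the coefficient of $\|\eta\|_\infty$ in \eqref{position} cannot be reduced. Since the tolerance in \eqref{position} may be chosen arbitrarily small, the minimax asymptotic position error of follower $i$ is exactly $\theta_i$ times the noise amplitude. \hfill$\bullet$
\end{remark}

\begin{remark}
The methods of \cite{aldana1,seeber} know $L$ but not the noise level, whereas ours knows the noise level but not $L$. If $n+r>1$, no controller achieves the bound in (a) without knowing either. Such a controller would give $\dot e\to0$ both for $(d,\eta)=(h^{(n)},0)$ and for $(d,\eta)=(0,Hh)$. Yet these two cases have trajectories with the same $(u,y)$ whose errors differ by $h$. This is the analogue of Bakushinskii's obstruction in regularization theory \cite{bakushinskii}. \hfill$\bullet$
\end{remark}

\section{Leader-Follower Tracking with Exact Measurements}\label{sec:exact}

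This section assumes $\eta=0$, as in \cite{yan}, so that $\nu$ is a free design choice. Theorem~\ref{th:position} then controls the position error under all disturbances allowed by Assumption~\ref{as:signals}. We determine when the velocity error can be controlled as well.

Fix $n\ge2$, $r\in[0,m-n]$ and a nonempty family $\mathcal L$ of nondecreasing functions from $[0,\infty)$ to $[0,\infty)$. The signals $u_0,f_0,\ldots,f_N$ are \emph{admissible} if each lies in $\mathcal D_r(L)$ for some $L\in\mathcal L$. The signals of \cite{yan} are admissible when $r=1$ and $\mathcal L$ is the family of constants.

A \emph{position feedback} is a causal rule, possibly centralized or set-valued, that generates $u=(u_1,\ldots,u_N)$ from the history of $X=(x_0,\ldots,x_N,u_0)$. We call it \emph{locally bounded} if every closed-loop trajectory on an interval $[0,t_0]$ admits $\delta,U>0$ with the following property. On $[t_0,t_0+\delta]$, every continuation satisfies $\|u\|_\infty\le U$ for as long as $\|X-X(t_0)\|_\infty$ has stayed below $\delta$. This holds for every finite-dimensional controller whose dynamics and output are locally bounded on an open domain. It therefore covers the protocol of \cite{yan}, sliding-mode and funnel controllers driven by positions, and our protocol.

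\begin{theorem}\label{th:envelope}
Let Assumption~\ref{as:graph} hold, with $\eta=0$ and $n\ge2$. Put $\ell_*=n$ if $r>0$, and $\ell_*=n-1$ if $r=0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a locally bounded position feedback such that, for all admissible signals and all initial states of the agents, every closed-loop trajectory extends to $[0,\infty)$, and every trajectory on $[0,\infty)$ has bounded $e$ and $\dot e$.
\item[(ii)] There is a nondecreasing $E:[0,\infty)\to[0,\infty)$ such that each $L\in\mathcal L$ satisfies $L(t)\le E(t)$ for all sufficiently large $t$.
\item[(iii)] For every positive nonincreasing function $\Lambda$, there are $\nu$ and $\gamma$, independent of the graph, with the following property. For all admissible signals and all initial states of the agents, the protocol \eqref{control}--\eqref{guard} gives
\[
|e_i^{(\ell)}(t)|\le\Lambda(t),\qquad 1\le i\le N,\quad 0\le\ell\le\ell_*,
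\]
for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

\begin{prf}
Our protocol is locally bounded and has global solutions, so (iii) implies (i). Part a) shows that (ii) implies (iii), and Part b) shows that (i) implies (ii).

\emph{Part a):} Put $\beta=n+r$ and $c=(\beta-\ell_*)/2>0$. Choose a smooth probability density $\psi$, supported in some interval $[0,T]$, with $\int|\psi'|\le\mu/m$. Define
\[
h(t)=\begin{cases}1,&t\le T+2,\\ \big[(1+t)(1+E(t)+1/\Lambda(t))\big]^{-1/c},&t>T+2,\end{cases}
\qquad
\frac1{\gamma(t)}=\int h(t+s)\psi(s)\,ds,\qquad \nu=\gamma^{c-\beta}.
\]
The function $h$ is nonincreasing with values in $(0,1]$. Hence $\gamma$ is smooth, $\gamma(2)=1$, $\gamma\ge1/h\ge1$, and $|\dot\gamma|\le(\mu/m)\gamma^2$. Since $0<\beta-c\le m$, condition \eqref{design} holds.

For admissible signals, $d_i\in\mathcal D_r(L)$ with $L$ a sum of three members of $\mathcal L$. For large $t$,
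\[
L\le3E\le\theta_i\gamma^c=\theta_i\nu\gamma^\beta.
\]
On the remaining bounded interval, $L$ is bounded and $\nu$ is bounded away from zero. Thus \eqref{hyp} holds for some finite $\kappa$. For $\ell\le\ell_*$, Theorem~\ref{th:main} gives
\[
|e_i^{(\ell)}|=O(\gamma^{c-\beta+\ell_*})=O(\gamma^{-c})=o(\Lambda).
\]

\emph{Part b):} The idea is to give the leader velocity pulses that are too brief to provoke a reaction. Take zero initial states and $u_0=f_1=\cdots=f_N=0$. Fix a smooth $\phi$ supported in $(0,1)$ with $|\phi|\le1$ and $\phi'(1/2)=1$. For widths $\delta_j\in(0,1)$ to be chosen, let
\[
\pi_j(t)=j\delta_j\,\phi\left(\frac{t-j}{\delta_j}\right),\qquad E_j=2\max_{0\le\ell\le m}\sup_t|\pi_j^{(\ell)}(t)|,\qquad j=1,2,\ldots
\]
A set $S$ of positive integers defines the leader motion $x_0=\sum_{j\in S}\pi_j$, with $f_0=x_0^{(n)}$. Call $S$ \emph{allowed} if some $L\in\mathcal L$ satisfies $L(j)\ge E_j$ for all $j\in S$. In that case, the derivatives of $x_0$ up to order $m$ are bounded by $L(t)/2$ on $[0,t]$. Since $n+\lceil r\rceil\le m$, it follows that $f_0\in\mathcal D_r(L)$. Subsets of allowed sets are allowed.

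We choose the widths inductively. Suppose that $\delta_1,\ldots,\delta_{j-1}$ are fixed, together with one closed-loop trajectory on $[0,j]$ for each allowed $S\subseteq\{1,\ldots,j-1\}$. For $j=1$, this is a single trajectory with $x_0=0$. There are finitely many such trajectories, so local boundedness gives constants $\delta,U$ common to all of them at time $j$.

Choose $\delta_j<\min\{1,\delta/j\}$ so small that the following holds for each of these trajectories: during $[j,j+\delta_j]$, inputs bounded by $U$ change every follower's position by less than $\delta$ and its velocity by at most $1$. This is possible because $n\ge2$. Since $|\pi_j|<\delta$, a first-exit argument shows that $\|u\|_\infty\le U$ throughout $[j,j+\delta_j]$, whether or not the $j$th pulse is present. If it is present, then
\begin{equation}\label{jump}
|\dot e_1(j+\delta_j/2)-\dot e_1(j)|\ge j-1.
\end{equation}
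For each allowed $S\subseteq\{1,\ldots,j\}$, causality and (i) let us continue the trajectory chosen for $S\setminus\{j\}$ to $[0,j+1]$, under the signals of $S$. This completes the induction.

Now put $E(t)=\max_{j\le t+1}E_j$, and suppose that (ii) fails. Then some $L\in\mathcal L$ satisfies $L(t)>E(t)$ at arbitrarily large times. For such $t$ and $j=\lceil t\rceil$, we have $L(j)\ge L(t)>E_j$. Hence $S=\{j:L(j)\ge E_j\}$ is infinite and allowed. The trajectories chosen for its initial segments extend one another, so they form a trajectory on $[0,\infty)$ with admissible signals. Along it, \eqref{jump} holds for every $j\in S$. Thus $\dot e_1$ is unbounded, which contradicts (i).
\end{prf}

The constants have the envelope $E(t)=t$. Under the hypotheses of \cite[Theorem~2]{yan}, the position, velocity and acceleration errors can therefore be made to vanish at any prescribed rate. The envelope $E(t)=e^{t^2}$ gives a single protocol for all signals whose rates of change grow at most exponentially. On the other hand, the family of all nondecreasing functions has no envelope, so some restriction on growth is unavoidable.

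\section{Illustrative Example}\label{sec:example}

We evaluate the bounds analytically for the example of \cite{yan}. Five second-order followers form an undirected ring with unit weights, and only follower~1 senses the leader. Solving $H\theta=\mathbf 1$ gives
\[
\theta=\begin{bmatrix}5&7&8&8&7\end{bmatrix}^\top.
\]
The net disturbances are $d_i(t)=0.1\,i\,t+3\cos(0.1\pi t)$. They belong to both $\mathcal D_1(0.1\,i+0.3\pi)$ and $\mathcal D_2(0.03\pi^2)$.

Under noise of amplitude $\nu$, Theorem~\ref{th:minimax} with $m=3$ bounds the asymptotic velocity error by $C(0.1\,i+0.3\pi)^{1/3}(\theta_i\nu)^{2/3}$. With $m=4$, the protocol also achieves $C(0.03\pi^2)^{1/4}(\theta_i\nu)^{3/4}$, without being told that the disturbances are smoother.

With exact measurements, take $m=3$, $\gamma(t)=e^{\mu(t-2)/3}$ and $\nu=\gamma^{-5/2}$, which satisfy \eqref{design}. By Theorem~\ref{th:main}, the position, velocity and acceleration errors are $O(\gamma^{-5/2})$, $O(\gamma^{-3/2})$ and $O(\gamma^{-1/2})$. All three vanish exponentially. The same tuning works on every leader-rooted graph and for all signals whose rates of change grow at most polynomially.

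\section{Conclusion}\label{sec:conclusion}

We have studied leader-follower tracking of integrator chains on fixed leader-rooted graphs, with disturbances on all agents. Given the amplitude of a locally Lipschitz noise, one distributed protocol attains the minimax asymptotic accuracy up to a network-independent factor, for all disturbance sizes and all H\"older exponents up to a design limit. With exact measurements and order at least two, a common growth envelope is necessary and sufficient for bounded-error tracking by locally bounded position feedback, and it already permits zero-error tracking.

The results have limits. The inputs are unconstrained, and the barrier gains are not bounded in advance. The time after which the derivative bounds hold depends on the disturbances and the initial states. Zero-error tracking uses a growing bandwidth and is asymptotic, whereas sliding-mode methods converge in finite time when bounds are known. Input saturation, sampled or discontinuous measurements, switching graphs and the best constant in Theorem~\ref{th:minimax} remain to be studied.

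\end{document}
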